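# When Finitely Many SVDs Solve Nuclear Norm Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid solvers for the Nuclear Norm penalized Least Square problem (NNLS) identify the rank of an optimum with finitely many SVDs and then run an infinite iteration on the fix rank manifold. We ask for which measurement operators the second phase could be finite as well. We allow exact arithmetic, branching, radicals, elementary functions, and SVDs or symmetric eigendecompositions of any size.

Suppose the operator has one regular instance of rank $k\ge3$, meaning that there is a strict dual certificate and the operator is injective on the tangent space. Let $1\le r<k$. We prove that the instances of rank $r$ can be solved in finitely many such steps if and only if the operator is a multiple of an isometry, or $r=1$ and it is a multiple of an isometry on rank one matrices. Otherwise every such algorithm fails almost everywhere on an open set of regular instances of rank $r$. For matrix completion we need no regularity assumption: a finite algorithm for all data exists exactly when the observed entries form full blocks with no common row or column.

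## Introduction

Low rank matrix recovery is commonly posed as NNLS:

$$\min_X\ F(X)=\tfrac12\|\mathcal A(X)-b\|^2+\lambda\|X\|_*,\tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear and $\lambda>0$. When $\mathcal A^*\mathcal A=cI$, singular value thresholding solves (1) with one SVD (Cai, Candès, and Shen 2010). Closed forms are also known for related problems and for simultaneously diagonalizable data (Liu, Sun, and Yan 2010; Yu and Schuurmans 2011). General instances are solved by iteration.

Zhou et al. (2016) split this iteration into two phases. ADMM first finds the rank of an optimum, using finitely many large SVDs. A Riemannian Newton method then minimizes $F$ on the fix rank manifold, where the nuclear norm is smooth. For the Lasso the analogous second phase is one linear solve. For NNLS it converges quadratically, with no guarantee of termination. This raises a question: *for which $\mathcal A$ can the second phase be finished exactly, if the rank is given and SVDs are free?*

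The closest earlier work measures algebraic complexity. Degrees have been computed for semidefinite programs (Nie, Ranestad, and Sturmfels 2010), for weighted low rank approximation (Ottaviani, Spaenlehauer, and Sturmfels 2014), and for rank one approximation in general inner products (Kozhasov et al. 2023). Galois groups have been used to exclude radicals and roots of low degree polynomials (Bajaj 1988; Nistér, Hartley, and Stewénius 2007; Bannister et al. 2014). However, a large degree does not exclude a large SVD, and a statement about generic operators does not decide a given operator.

We answer the question operator by operator and rank by rank, with no bound on the size or number of SVDs. Theorem 2 covers every operator with a regular instance of rank $k\ge3$, at every rank below $k$. Theorem 9 covers every matrix completion pattern. To our knowledge neither classification was known.

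Three tools in the proofs are classical. Monodromy obstructs elementary formulas (Khovanskii 2014). Irreducibility of a variety of pairs gives double transitivity (Harris 1979). Complex conjugation restricts towers of real fields, as in the *casus irreducibilis* (Isaacs 1985). The main new work is to embed a $3\times3$ problem in NNLS at each rank, and to prove that only the operators listed above make all these small problems easy.

## Preliminaries

### Fix Rank Manifold

Let $\mathsf{St}(j,m)$ be the set of $m\times j$ matrices with orthonormal columns. The tangent space of the rank $j$ manifold at $UBV^T$, where $B\succ0$, is $T(U,V)=\{UA^T+A'V^T\}$.

We write $\mathbb S^j$ for the symmetric $j\times j$ matrices. Inner products extend bilinearly to complex arguments. For a self-adjoint operator $\Phi$ we put $\Phi[M]=\langle M,\Phi M\rangle$. A quartic form is a *square* if it is the square of a quadratic form, which is a Zariski closed condition. For a 3-vector $x$, $x_\times$ is the matrix of $y\mapsto x\times y$. The cofactor matrix is denoted $\operatorname{cof}$.

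### SVD Algorithms

Fix $\mathcal A$ and $\lambda$. An *SVD algorithm* is a deterministic algorithm over the reals with input $b$. It may use:

* arbitrary real constants, arithmetic, and branching on signs;
* real $j$-th roots, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$;
* the sorted roots of any polynomial, of any degree, whose coefficients have been computed and whose roots are all real.

It must stop to return an answer, but no bound on its running time is imposed.

The last operation gives the eigenvalues of symmetric matrices and of definite pencils. Eigenvectors and singular vectors follow by elimination and normalization. Thus each step of ADMM, and of the Newton method of Zhou et al. with its retraction, is allowed. General polynomial root finding is not allowed.

### Assumptions

A pair $(U,V)\in\mathsf{St}(j,m)\times\mathsf{St}(j,n)$ is *certified* if $\mathcal A$ is injective on $T(U,V)$ and some $y$ satisfies

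$$\mathcal A^*y=\lambda(UV^T+W),\qquad U^TW=0,\quad WV=0,\quad\|W\|_{\rm op}<1.\tag{2}$$

An instance $b$ is *regular of rank $j$* if it has an optimum $X^*=UBV^T$, $B\succ0$, such that $(U,V)$ is certified by $y=b-\mathcal A(X^*)$. This optimum is unique, since all optima have the same residual and therefore lie in $U\mathbb S^jV^T\subset T(U,V)$. Our only assumption is the following.

**R$_k$.** Some instance is regular of rank $k$.

Assumption A.2 of Zhou et al., namely $0\in\operatorname{ri}\partial F(X^*)$, gives (2). Their A.3 is $\|\mathcal A(X-X^*)\|^2\ge\gamma\|X-X^*\|_F^2$ on the fix rank manifold, and gives the injectivity on letting $X\to X^*$. So their hypotheses imply R$_k$ with $k=\operatorname{rank}X^*$. An injective $\mathcal A$ satisfies R$_k$ for every $k\le\min\{m,n\}$.

**Lemma 1** *Under R$_k$, the certified pairs with $j$ columns form a nonempty open set for each $1\le j\le k$.*

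All proofs are in the supplement.

## Finite Termination at a Fixed Rank

Call a rank $r$ *exceptional* for $\mathcal A$ if either

* $\mathcal A^*\mathcal A$ is a multiple of the identity, or
* $r=1$ and $\|\mathcal A(uv^T)\|$ is the same for all unit vectors $u,v$.

The second case is strictly larger. An example is $\|\mathcal A(X)\|^2=\|X\|_F^2+X_{11}X_{22}-X_{12}X_{21}$.

**Theorem 2** *Assume R$_k$ with $k\ge3$, and let $1\le r<k$.*

1. *If $r$ is exceptional, one SVD of $\mathcal A^*b$ solves every instance that has an optimum of rank $r$.*
2. *Otherwise there is a nonempty open set $\mathcal O$ of regular instances of rank $r$ such that every SVD algorithm fails to return the optimum for almost every $b\in\mathcal O$.*

Part 2 also applies to algorithms that are told the rank and are given a fixed initializer, since both are constants.

**Corollary 3** *Under R$_k$ with $k\ge3$, an SVD algorithm solves (1) for all $b$ if and only if $\mathcal A^*\mathcal A=cI$. In particular, if $\min\{m,n\}\ge3$ and $\Phi\succ0$, an SVD algorithm computes*

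$$C\mapsto\arg\min_X\ \lambda\|X\|_*+\tfrac12\Phi[X-C]$$

*if and only if $\Phi=cI$.*

Hence, for these sizes, the nuclear norm step of ADMM loses its closed form under every nonscalar penalty metric.

**Remark.** Neither restriction in Theorem 2 can simply be dropped.

For $k=2$, take $m=n=2$ and $\|\mathcal A(X)\|^2=\|X\|_F^2+\det X$. This form is invariant under $SO(2)\times SO(2)$ and under conjugation by $\operatorname{diag}(1,-1)$. A signed SVD of $\mathcal A^*b$ therefore reduces (1) to a Lasso in two variables.

For $r=k=m\le n$, take $\mathcal A^*\mathcal A(X)=PX$ with $P\succ0$, and put $C=\mathcal A^*b$. The dual problem minimizes $\langle Y-C,P^{-1}(Y-C)\rangle$ over $\|Y\|_{\rm op}\le\lambda$. If the optimum has rank $m$, then $YY^T=\lambda^2I$, so the dual is a Procrustes problem and one SVD solves it.

### An Obstruction

Say that a permutation group of degree $d$ has *property (P)* if it is 2-transitive, $d$ is odd, $d\le13$, and some subgroup preserves a set of four points and is 2-transitive on it.

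An *obstruction* at a real point $b_0$ is a list $X_1,\dots,X_d$ of distinct germs of holomorphic matrix functions of $b$, algebraic over $\mathbb R(b)$, with three properties:

* **W.1** For real $b$ near $b_0$, $X_1(b)$ is the unique optimum of (1).
* **W.2** Complex conjugation permutes the list nontrivially.
* **W.3** Continuation along certain loops in $\mathbb C^p$ permutes the list. The resulting group has property (P), or is the symmetric group with $d\ge5$.

**Lemma 4** *If there is an obstruction at $b_0$, then every SVD algorithm fails almost everywhere on one fixed ball around $b_0$.*

### A Problem of Order Three

We obtain obstructions near instances where three singular values of the dual matrix tie at $\lambda$. There NNLS resembles a projection onto the $3\times3$ positive semidefinite cone. For $H\succ0$ on $\mathbb S^3$, the stationarity equations of that projection are

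$$HS-N=B,\qquad SN=0.\tag{3}$$

Let $\mathcal N_1$ be the manifold of complex symmetric pairs $(S,N)$ with $SN=0$ and $\operatorname{rank}S=1$. Define $\mathcal N_2$ in the same way with $\operatorname{rank}N=1$. A solution in $\mathcal N_j$ is *nondegenerate* if $(S,N)\mapsto HS-N$ has invertible differential there.

Call $H$ *1-hard* if $H[xx^T]$ is not a square, and *2-hard* if $H^{-1}[xx^T]$ is not a square. Both conditions are open.

**Lemma 5** *If $H$ is $j$-hard, there is a real $B_0$ at which the solutions of (3) in $\mathcal N_j$ are nondegenerate and not all real. One of them has $S,N\succeq0$, of ranks $j$ and $3-j$. Their monodromy group has property (P).*

**Lemma 6** *Let $U=[U_1,U_2]$ and $V=[V_1,V_2]$ be a certified pair, split into $s\ge0$ and $3$ columns. Put*

$$H_{U,V}[S]=\min_{M\in T(U_1,V_1)}\|\mathcal A(U_2SV_2^T+M)\|^2.$$

*If $H_{U,V}$ is $j$-hard, there is an obstruction at a regular instance of rank $s+j$.*

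### Rigidity

It remains to find the operators for which no $H_{U,V}$ is hard. Rotating $V_2$ leads to the following two lemmas. In both, $\Phi\succ0$ acts on $\mathbb R^{3\times3}$, and $H_R[S]=\Phi[SR]$ for $R\in SO(3)$.

**Lemma 7** *If $H_R[xx^T]$ is a square for an open set of $R$, then $\Phi[M]=c(\|M\|_F^2+2\langle K,\operatorname{cof}M\rangle)$ for some $c>0$ and some matrix $K$.*

**Lemma 8** *If $H_R^{-1}[xx^T]$ is a square for an open set of $R$, then $\Phi=cI$.*

The cofactor term in Lemma 7 vanishes on rank one matrices. This is the source of the extra exception at $r=1$.

## Matrix Completion

Now let $\mathcal A$ sample the entries in an arbitrary set $\Omega$. No regularity is assumed.

**Theorem 9** *An SVD algorithm returns an optimum of (1) for all $b$ if and only if $\Omega$ is a union of full blocks $I_a\times J_a$ with pairwise disjoint row sets and pairwise disjoint column sets. For every other $\Omega$, there is a nonempty open set of data with a unique optimum of rank one on which every SVD algorithm fails almost everywhere.*

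In particular, one missing entry rules out a finite algorithm when $m,n\ge2$.

## Conclusion

If an operator has a regular instance of rank $k\ge3$, then at each rank below $k$ either one SVD suffices or no finite number of SVDs does. The negative results concern exact termination on an open set of data. They do not assert failure on all data, and they do not bound the cost of approximation. Ranks $r\ge k$ and general operators without regular instances of rank three are not classified here.

## Supplement

### Proof of Lemma 1

Injectivity on $T=T(U,V)$ is an open condition. It is equivalent to surjectivity of $P_T\mathcal A^*$ onto $T$. So for nearby frames a small correction of $y$ restores (2), and the certified pairs form an open set.

Take a certified pair with $k$ columns. Choose $y'$ with $P_T\mathcal A^*y'=-\lambda\sum_{i>j}u_iv_i^T$. For small $\varepsilon>0$, the vector $y+\varepsilon y'$ certifies the first $j$ columns. ∎

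### Proof of Lemma 4

**The groups.** Let $K\supset\mathbb R(b)$ be a field of meromorphic germs. Let $\Gamma(K)$ be the group of permutations of $X_1,\dots,X_d$ that preserve all polynomial relations over $K$. Equivalently, it is the image of the stabilizer of the list in the absolute Galois group of $K$. This description gives four facts.

* Enlarging $K$ can only shrink $\Gamma(K)$.
* Adjoining a transcendental element leaves $\Gamma(K)$ unchanged.
* If $K'/K$ is finite Galois, then $\Gamma(K')\trianglelefteq\Gamma(K)$, and the quotient is a subquotient of $\operatorname{Gal}(K'/K)$.
* If $K$ consists of real germs, then $\Gamma(K)$ contains the conjugation permutation $\pi\ne1$.

Analytic continuation preserves polynomial relations. Hence $\Gamma_0=\Gamma(\mathbb R(b))$ has property (P) or is the symmetric group.

We claim that $\Gamma_0$ has a transitive nonabelian simple normal subgroup $\Sigma$ with trivial centralizer. In the symmetric case, take the alternating group.

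In case (P), use Burnside's theorem: the socle of a finite 2-transitive group is either nonabelian simple or regular elementary abelian (Dixon and Mortimer 1996, Theorem 4.1B). The first alternative gives the claim. In the second, $\Gamma_0$ acts affinely on $\mathbb F_\ell^e$ with $\ell$ odd and $e\le2$. The subgroup in (P) then acts on the affine hull of its four points as $A_4$ or $S_4$, and it fixes their centroid. Thus $A_4$ embeds in $GL_2(\mathbb F_\ell)$. But a Klein four-group in $GL_2(\mathbb F_\ell)$ contains $-I$, whereas $A_4$ has trivial center. This proves the claim.

**The computation.** Take a ball on which W.1 holds and all $X_i$ are analytic. By induction on the number of steps, the ball is covered, up to a null set, by countably many connected open sets on which the algorithm follows one path and computes analytic functions. At each step one discards the zeros of finitely many nonzero analytic functions, such as a tested quantity or the discriminant of a squarefree part.

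Suppose the algorithm succeeds on a set of positive measure. Then its output equals $X_1$ identically on one of these open sets. Taking germs there gives a tower

$$\mathbb R(b)=K_0\subset K_1\subset\dots\subset K_t$$

of fields of real germs, with the entries of $X_1$ in $K_t$. We adjoin sine and cosine together, so each field is closed under partial derivatives. We show by induction that $\Sigma\le\Gamma(K_i)$.

Suppose the step adjoins the roots of a real-rooted polynomial. Then $K_{i+1}/K_i$ is Galois. So $\Gamma(K_{i+1})$ is normal in $\Gamma(K_i)$ and contains $\pi$. If it met $\Sigma$ trivially, it would centralize $\Sigma$, which is impossible. Since $\Sigma$ is simple, $\Gamma(K_{i+1})$ contains $\Sigma$.

For the other steps put $L=K_i(\sqrt{-1})$. Then $K_{i+1}\subset L(\theta)$, where $\theta$ is a radical, or $\partial\theta\in L$, or $\partial\theta/\theta\in L$. Suppose $\theta$ is algebraic of degree $e$ over $L$. In the second case $\theta$ differs from its normalized trace by a constant. In the third case $\theta^e$ is a constant multiple of its norm. So $\theta$ is either transcendental or a radical over $L$. Transcendental extensions leave $\Gamma$ unchanged, and solvable Galois extensions retain the perfect group $\Sigma$.

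Therefore $\Sigma\le\Gamma(K_t)$. But $\Gamma(K_t)$ fixes $X_1$, and $\Sigma$ is transitive. This is a contradiction. ∎

### Proof of Lemma 5

Equation (3) is equivalent to $H^{-1}N-S=-H^{-1}B$, so it suffices to treat $j=1$. Put $q(x)=H[xx^T]$ and $g=\nabla q/4$. Solutions in $\mathcal N_1$ are given by $S=xx^T$, where

$$g(x)=Bx,\qquad x\ne0,\tag{4}$$

and $x$ is taken up to sign. Nondegeneracy means that $Dg(x)-B$ is invertible.

The quartic $q$ is squarefree. A complex linear factor would give $q$ a real zero, and a repeated quadratic factor would make $q$ a square.

**Double transitivity.** This step applies to squarefree quartics in two or three variables. The pairs $(x,B)$ satisfying (4) form an irreducible affine bundle over $x\neq 0$, of the same dimension as the space of $B$. Provided that one nondegenerate solution exists, they form a finite unramified covering over a Zariski open set of invertible matrices $B$. We exhibit such solutions below.

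Two distinct solution classes $x,x'$ are linearly independent, because $x'=\tau x$ forces $\tau^3=\tau$. For independent $x,x'$, a symmetric $B$ satisfying (4) for both exists exactly when

$$x'\cdot g(x)-x\cdot g(x')=0.$$

These $B$ then form an affine space of constant dimension.

The displayed polynomial is homogeneous, and its leading part in $x$ is $x'\cdot g(x)$. This part is irreducible, since the partial derivatives of a squarefree form are coprime. So the whole polynomial is irreducible. The variety of triples $(B,x,x')$ is therefore irreducible, and the monodromy is 2-transitive.

**Four solutions on a plane.** The restriction of $q$ to a general real plane is squarefree. It is a product of two nonproportional positive definite quadratic forms. After a real change of coordinates it is

$$x_1^4+2\mu x_1^2x_2^2+x_2^4,\qquad\mu>1.$$

Take $B'=\operatorname{diag}(1,\beta)$ with $\beta$ very negative. The binary version of (4) has the solution classes $(1,0)$ and $(0,\sqrt\beta)$, and two further classes with

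$$x_1^2=\frac{1-\mu\beta}{1-\mu^2}<0,\qquad x_2^2=\frac{\beta-\mu}{1-\mu^2}>0.$$

All four are nondegenerate, and by Bézout's theorem there are no others. The last two give nonreal $S$. The first has $N'=\operatorname{diag}(0,\nu)$ with $\nu>0$. After a small real change of $B'$ if necessary, choose finitely many loops that generate the 2-transitive monodromy of these four solutions.

Now put $B=\operatorname{diag}(B',-1/t)$ and $x=(x',tz)$. Then (4) becomes

$$(g_1,g_2)(x',tz)=B'x',\qquad g_3(x',tz)=-z.$$

By the implicit function theorem, the four solutions persist along all the loops for small $t>0$. For the first solution, $N_{33}>0$ and its Schur complement is $N'+O(t)$. Since $Nx=0$, it follows that $N\succeq0$ has rank two.

Move the real base point and the loops slightly, into the open set of the ternary covering. This gives $B_0$, the nonreal solutions, and the subgroup required in (P).

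**The degree.** Let $d$ be the number of solution classes. Bézout's theorem gives $2d+1\le27$.

For parity, take a general real $B\succ0$. The map $x\mapsto g(x)-Bx$ on $\mathbb R^3$ has degree $1$, and its zero at the origin has index $-1$. Its other real zeros therefore form an odd number of pairs $\pm x$. A purely imaginary solution is excluded by $q(x)=x^TBx$. The remaining classes occur in conjugate pairs, so $d$ is odd. ∎

### Proof of Lemma 6

**Lifting.** We use the standard semidefinite form of the nuclear norm (Recht, Fazel, and Parrilo 2010). For $Z\in\mathbb S^{m+n}$, let $X(Z)$ be its upper right block. Put

$$D(y)=\tfrac12\begin{pmatrix}\lambda I&-\mathcal A^*y\\-(\mathcal A^*y)^T&\lambda I\end{pmatrix},$$

and consider the system

$$D=D\big(b-\mathcal AX(Z)\big),\qquad DZ=0.\tag{5}$$

If $Z,D\succeq0$ solve (5), then $X(Z)$ is an optimum of rank $\operatorname{rank}Z$. If their ranks add up to $m+n$, the residual satisfies (2).

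Let $y_0$ certify $(U,V)$. Use a basis of $\mathbb R^{m+n}$ that begins with the columns of $\binom{U_1}{V_1}$ and $\binom{U_2}{V_2}$, and transform $Z$ and $D$ by dual congruences. In this basis

$$D_0:=D(y_0)=\operatorname{diag}(0,0,D_3),\qquad D_3\succ0.$$

Fix $\sigma>0$. Put $Z_0=\operatorname{diag}(\sigma I_s,0,0)$ and $b=y_0+\mathcal AX(Z_0)+t\hat b$. We seek solutions of the form

$$Z=L\operatorname{diag}(\sigma I+t\Xi,\,tS,\,0)L^T,\qquad D=L^{-T}\operatorname{diag}(0,\,tN,\,D_3+t\Delta)L^{-1}.$$

Here $(S,N)\in\mathcal N_j$, the matrices $\Xi,\Delta$ are symmetric, and

$$L=\begin{pmatrix}I&0&0\\tE_{21}/\sigma&I&0\\tE_{31}/\sigma&tE_{32}&I\end{pmatrix}.$$

The equation $DZ=0$ holds automatically. The other equation in (5), divided by $t$, is polynomial in $t$ and in the unknowns.

**The limit system.** Define $\mathcal H$ and $\hat C$ by $\mathcal H[Z]=\|\mathcal AX(Z)\|^2$ and $\langle\hat C,Z\rangle=\langle\hat b,\mathcal AX(Z)\rangle$. At $t=0$ the equation is $\dot D=\mathcal H\dot Z-\hat C$, where

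$$\dot Z=\begin{pmatrix}\Xi&E_{21}^T&E_{31}^T\\E_{21}&S&0\\E_{31}&0&0\end{pmatrix},\qquad
\dot D=\begin{pmatrix}0&0&-E_{31}^TD_3/\sigma\\0&N&-E_{32}^TD_3\\-D_3E_{31}/\sigma&-D_3E_{32}&\Delta\end{pmatrix}.$$

The blocks $32$ and $33$ determine $E_{32}$ and $\Delta$. The blocks $11$, $21$ and $31$ are linear equations for $(\Xi,E_{21},E_{31})$. Eliminating these unknowns turns block $22$ into

$$H_\sigma S-N=B(\hat b),$$

where

$$H_\sigma[S]=\min_{\Xi,E_{21},E_{31}}\Big(\|\mathcal AX(\dot Z)\|^2+\tfrac2\sigma\operatorname{tr}E_{31}^TD_3E_{31}\Big).$$

The expression in parentheses is positive definite in $\dot Z$, because $\mathcal A$ is injective on $U\mathbb S^{s+3}V^T$. So the elimination is valid.

As the eliminated unknowns vary, $X(\dot Z)$ ranges over $U_2SV_2^T+T(U_1,V_1)$. Hence $H_\sigma\to H_{U,V}\succ0$ as $\sigma\to\infty$. Fix $\sigma$ so large that $H_\sigma$ is $j$-hard.

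The adjoint of the linear map $\hat b\mapsto B(\hat b)$ sends $S$ to $\mathcal AX(\dot Z)$, with $\dot Z$ the minimizer above. This adjoint is injective, since $\mathcal A$ is injective on $T(U,V)$. So $\hat b\mapsto B(\hat b)$ has a real linear right inverse.

**Persistence.** Use this right inverse to lift $B_0$ and finitely many generating loops from Lemma 5. The Jacobian of the limit system is invertible along the lifted solution paths. By compactness, all these paths persist for one small $t>0$, with the same permutations.

The resulting germs $X_i(b)=X(Z_i(b))$ are algebraic, being nondegenerate solutions of a polynomial system. At the base point they satisfy

$$U_2^TX_iV_2=tS_i+O(t^2).$$

So they are distinct, and conjugation permutes them nontrivially.

On the branch that starts from $S,N\succeq0$, the matrices $Z,D$ are positive semidefinite of ranks $s+j$ and $m+n-s-j$. The column and row spaces of $X(Z)$ are close to subspaces of the ranges of $U$ and $V$. Hence $\mathcal A$ is injective on its tangent space. All nearby real instances are therefore regular of rank $s+j$, and W.1–W.3 hold. ∎

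### Proof of Lemma 7

By analytic continuation and a change of sign, $\Phi[xx^TR]$ is a square for every $R\in O(3)$. Let $u(\alpha)$ and $v(\beta)$ parametrize two great circles, and put

$$f(\alpha,\beta)=\Phi[u(\alpha)v(\beta)^T]^{1/2}.$$

This function is smooth and $\pi$-periodic in each variable.

Each line $\beta=\gamma\pm\alpha$ lies in the graph of an orthogonal map. On such a line $f$ is therefore a quadratic form in $u(\alpha)$, with frequencies $0,\pm2$. It follows that the Fourier coefficient $f_{ij}$ vanishes unless $i,j$ are even, $|i+j|\le2$ and $|i-j|\le2$. Only $f_{00}$, $f_{\pm2,0}$ and $f_{0,\pm2}$ remain.

The function $f^2$ is quadratic in $u$ and in $v$, so it has no frequency $4$. This gives $f_{20}^2=f_{02}^2=0$. Thus $\Phi[uv^T]=c$ for all unit $u,v$. The quadratic forms that vanish on rank one matrices are spanned by the $2\times2$ minors, and the lemma follows. ∎

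### Proof of Lemma 8

**Two identities.** Write $H_R^{-1}[xx^T]=Q_R(x)^2$, with $Q=Q_R$ positive definite and analytic in $R$. Put $S=H_R^{-1}(xx^T)$. Then

$$\Phi(SR)=(xx^T+\omega_\times)R,\tag{6}$$

where $S$ and $\omega$ are quadratic in $x$.

We have $Q^2=\max_{S'}(2x^TS'x-\Phi[S'R])$. Differentiate this in $x$, and along $R\mapsto e^{t\theta_\times}R$. The results are

$$Q\nabla Q=2Sx,\qquad Q\dot Q=-(Sx)\cdot(\theta\times x)-\theta\cdot\big((\operatorname{tr}S)\omega-S\omega\big).\tag{7}$$

These are polynomial identities in $x$. On the complex conic $Q(x)=0$ they give

$$Sx=0,\qquad(\operatorname{tr}S)\,\omega=S\omega.\tag{8}$$

We also need a normal form. In real coordinates where $Q=x\cdot x$, we have

$$H_R^{-1}[M]=\|M\|_F^2+2\langle K,\operatorname{cof}M\rangle,\qquad S=xx^T+x_\times Kx_\times^T,\tag{9}$$

with $K$ symmetric. We may take $K=\operatorname{diag}(k_1,k_2,k_3)$. Positive definiteness gives $|k_i|<1$.

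Finally, an open subset of $SO(3)$ spans $\mathbb R^{3\times3}$. So if $K'R^T$ is symmetric, or has scalar symmetric part, for an open set of $R$, then the same is true of every $K'M$. Taking $M$ of rank one shows that $K'=0$.

**Case 1: for an open set of $R$, $\operatorname{rank}S\le1$ on the conic.** Evaluate (9) at $x=(1,\sqrt{-1},0)$. There $S_{11}=1-k_3$, $S_{13}=0$ and $S_{33}=k_2-k_1$. So $k_1=k_2$, and by symmetry $K$ is scalar.

In the coordinates of (9), both $H_R^{-1}$ and $H_R$ are then combinations of $\|M\|_F^2$ and $(\operatorname{tr}M)^2$. In particular $H_R[xx^T]$ is a square. Lemma 7 gives

$$\Phi[M]=c(\|M\|_F^2+2\langle K',\operatorname{cof}M\rangle).$$

Thus $H_R[xx^T]=c(x\cdot x)^2$ in the original coordinates. The change of coordinates in (9) is therefore a similarity, and $H_R$ is orthogonally invariant. Since $\operatorname{cof}(SR)=(\operatorname{cof}S)R$, the symmetric part of $K'R^T$ is scalar. Hence $K'=0$.

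**Case 2: for an open set of $R$, $\omega=0$ on the conic.** Then $\omega=Q\omega_0$ for a real vector $\omega_0$. Because $\langle SR,\omega_\times R\rangle=0$, equation (6) gives

$$\Phi^{-1}[xx^TR]=Q^2\big(1+\Phi^{-1}[(\omega_0)_\times R]\big).$$

Apply Lemma 7 to $\Phi^{-1}$, and call its constants $c,K'$. On the conic, $\Phi^{-1}(xx^TR)=SR$ is orthogonal to every $\theta_\times R$. We use the identities

$$\operatorname{cof}(A+xx^T)=\operatorname{cof}A+x_\times Ax_\times^T,\qquad x_\times\theta_\times x_\times^T=(\theta\cdot x)x_\times.$$

They turn the orthogonality into $(\theta\cdot x)\langle K'R^T,x_\times\rangle=0$. So $K'R^T$ is symmetric, and again $K'=0$.

The conditions in Cases 1 and 2 are closed in $R$. We may therefore pass to an open set on which neither holds at any point. We show that this leads to a contradiction.

**Case 3: $Q_R$ is proportional to $x\cdot x$ on an open subset.** Fix $R$ in this subset and rescale $\Phi$ so that (9) holds. The matrix $K$ is not scalar, since otherwise $S$ would have rank one on the conic. As $Sx$ is parallel to $x$, equation (7) gives

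$$(\operatorname{tr}S)\omega-S\omega=(x\cdot x)^2w$$

for a constant vector $w$. Taking the inner product with $x$, we get

$$\big((\operatorname{tr}K)\,x\cdot x-x^TKx\big)(\omega\cdot x)=(x\cdot x)^2(w\cdot x).$$

The first factor is coprime to $x\cdot x$, and $\omega\cdot x$ is only cubic. Hence $\omega\cdot x=0$ and $w=0$.

For a real unit vector $x$, the restriction of $(\operatorname{tr}S)I-S$ to $x^\perp$ has eigenvalues $1+\mu_1$ and $1+\mu_2$. Here the $\mu_i$ are the eigenvalues of the compression of $K$ to $x^\perp$, so both numbers are positive. Thus $\omega=0$, which was excluded.

**Case 4: on an open subset, $Q_R$ is not proportional to $x\cdot x$.** At a general point of the conic we now have $\operatorname{rank}S=2$, $\omega\ne0$ and $x\cdot x\ne0$. Normalize $x\cdot x=1$.

The eigenvalues of $S$ are $0,s_1,s_2$ with $s_1s_2\ne0$. Those of $(\operatorname{tr}S)I-S$ are $s_1+s_2$, $s_2$ and $s_1$. So (8) forces $\operatorname{tr}S=0$ and $\omega=\ell x$ with $\ell\ne0$. With $X=SR$, we obtain

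$$Sx=0,\qquad\operatorname{tr}S=0,\qquad\operatorname{rank}S=2,\qquad\Phi X=(xx^T+\ell x_\times)R.\tag{10}$$

Consider all complex tuples $(x,R,S,\ell)$ that satisfy (10), with $x\cdot x=1$, $R\in SO(3,\mathbb C)$, $S$ symmetric and $\ell\ne0$. They form a constructible set of dimension at least $4$, since there is a curve of them over a Zariski dense set of $R$.

The line $\mathbb CX$ determines the tuple up to finitely many choices. Indeed, its kernels give $x$ and $v=R^Tx$ up to sign. The equation $x^T(\Phi X)v=1$ fixes the scale. Then $\ell x_\times R$ is known, which gives $\ell^2$ and $R=xv^T-x_\times(x_\times R)$. So these lines form a family of dimension at least $4$.

We now bound that dimension by $3$. By (10), $S^2=s^2(I-xx^T)$ for some $s\ne0$. Put

$$J=-x_\times S/s\pm xx^T,$$

with the sign chosen so that the orthogonal matrix $J$ has determinant $1$. Then $R'=JR$ satisfies $X=s\,x_\times R'$. Replacing $s$ by $-s$ gives a second rotation $R''=(2xx^T-I)R'$.

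For every $\theta$, equation (10) yields

$$\langle\Phi X,\theta_\times R'\rangle=x^T\theta_\times Jx+\ell\big((\theta\cdot x)\operatorname{tr}J-x^TJ\theta\big)=0,$$

because $Jx=J^Tx=\pm x$ and $\operatorname{tr}J=\pm1$ with the same sign. Hence the quadratic form $\theta\mapsto\Phi[\theta_\times R']$ has $x$ in its kernel. The same holds for $R''$.

Both rotations therefore lie in the locus $\mathcal Z\subset SO(3,\mathbb C)$ where this form is singular. We have $\dim\mathcal Z\le2$, since the form is positive definite at real rotations. The pair $(R',R'')$ determines $\mathbb CX$ and satisfies $\operatorname{tr}(R''R'^T)=-1$.

A four-dimensional family of such pairs would make this equation hold on $\mathcal Z_1\times\mathcal Z_2$, for two irreducible surfaces $\mathcal Z_1,\mathcal Z_2$. In terms of unit quaternions,

$$\operatorname{tr}(R''R'^T)+1=4(q'\cdot q'')^2.$$

The lifts of the two surfaces would then span mutually orthogonal subspaces of $\mathbb C^4$, each of dimension at least $3$. This is impossible. ∎

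### Proofs of Theorem 2 and Corollary 3

**Part 1.** If $\mathcal A^*\mathcal A=cI$, use singular value thresholding. In the other exceptional case,

$$F(\tau uv^T)=\tfrac12c\tau^2-\tau\big(u^T(\mathcal A^*b)v-\lambda\big)+\tfrac12\|b\|^2$$

for $\tau\ge0$ and unit $u,v$. A top singular pair of $\mathcal A^*b$ therefore minimizes $F$ over rank one matrices.

**Part 2.** A *block* is the space of matrices whose columns and rows lie in two given subspaces, each of dimension at least two. Suppose a quadratic form is constant on the unit rank one matrices of each block in an open set of blocks. By analyticity on the product of Grassmannians, this holds for all blocks of that shape. Any two rank one matrices lie in a common block, so the form is constant on all unit rank one matrices. The same argument, followed by polarization, applies to the property of being a multiple of $\|\cdot\|_F^2$.

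By Lemmas 4 and 6, it suffices to find a hard $H_{U,V}$. We take $(s,j)=(0,1)$ if $r=1$, and $(s,j)=(r-2,2)$ if $r\ge2$. In both cases $s+3\le k$, so Lemma 1 supplies an open set of certified pairs. Suppose none of them is $j$-hard. We show that $r$ is exceptional.

Let $r=1$. Replace $V$ by $VR^T$ and apply Lemma 7 to $M\mapsto\|\mathcal A(UMV^T)\|^2$. It follows that $\|\mathcal A(uv^T)\|$ is constant on an open set of $3\times3$ blocks, hence on all unit rank one matrices.

Let $r\ge2$. Fix $(U_1,V_1)$ from a certified pair. On the block $\mathcal B=T(U_1,V_1)^\perp$, define

$$h[M]=\min_{M'\in T(U_1,V_1)}\|\mathcal A(M+M')\|^2.$$

Replace $V_2$ by $V_2R^T$ and apply Lemma 8 to $M\mapsto h[U_2MV_2^T]$. This shows that $h$ is a positive multiple of $\|\cdot\|_F^2$ on an open set of $3\times3$ sub-blocks, hence on $\mathcal B$.

Since $\mathcal A$ is also injective on $T(U_1,V_1)$, it is injective. By the Schur complement formula, $h^{-1}$ is the compression of $(\mathcal A^*\mathcal A)^{-1}$ to $\mathcal B$. This compression is scalar for an open set of blocks $\mathcal B$. Hence $\mathcal A^*\mathcal A$ is scalar.

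For Corollary 3, take $r=2$. Its second statement is the case $\mathcal A=\Phi^{1/2}$. ∎

### Proof of Theorem 9

Suppose $\Omega$ is a union of separate full blocks. Deleting all entries outside the blocks does not increase the nuclear norm. So thresholding each block gives an optimum.

Otherwise some $2\times2$ submatrix has exactly three observed entries. Rescale so that $\lambda=1$. Give these entries the values $b_{11}=a$, $b_{12}=\beta$ and $b_{21}=\gamma$, and set all other data to zero. We study the matrices $X=l\rho^T$ given by critical points of

$$\tfrac12\sum_{(i,j)\in\Omega}(l_i\rho_j-b_{ij})^2+\tfrac12(l\cdot l+\rho\cdot\rho).\tag{11}$$

**Ten critical points.** First take $l_i=\rho_i=0$ for $i>2$. Put $x=l_1$, $y=\rho_1$, $u=1+x^2$ and $v=1+y^2$. Eliminating $\rho_2=\beta x/u$ and $l_2=\gamma y/v$ leaves

$$x(v-\beta^2/u^2)=ay,\qquad y(u-\gamma^2/v^2)=ax.\tag{12}$$

For $a=0$, the nonzero solutions up to overall sign are:

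* four *axis* points, given by $y=0,\ u=\pm\beta$ and by $x=0,\ v=\pm\gamma$;
* three *pairs*, given by $u^3=\beta^4/\gamma^2$ and $v=\beta^2/u^2$.

They are distinct and nondegenerate away from the curves

$$\beta\gamma=0,\qquad\beta^2=1,\qquad\gamma^2=1,\qquad\beta^2=\gamma^4,\qquad\gamma^2=\beta^4.$$

The ten matrices $X$ are distinct, since $X_{12}=\beta(1-1/u)$, $X_{21}=\gamma(1-1/v)$ and $X_{11}=xy$.

Take the base point $(a,\beta,\gamma)=(0,2,\tfrac12)$. The axis point with $u=2$ gives $X=e_1e_2^T$. Its residual matrix has nonzero singular values $1$ and $\tfrac12$, so it is the unique optimum. The pairs have $u^3=64$, so two of them are nonreal.

**Monodromy.** At a general point of the curve $a=0$, $\gamma^2=\pm\beta$, the axis point with $u=\pm\beta$ meets one pair. The other seven points stay nondegenerate.

Solve the first equation of (12) for $x$ near this collision, where $x=x_0\ne0$. The second equation becomes $G(y;a,\beta,\gamma)=0$, with

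$$G=y\Big((\pm\beta-\gamma^2)+(2\gamma^2\mp\beta/2)y^2+O(y^4)\Big)\quad\text{for }a=0.$$

At the collision the cubic coefficient is $3\gamma^2/2\ne0$, and $\partial G/\partial a=-x_0\ne0$. Thus $(a,\gamma)$ gives a versal unfolding of $y^3$. The local monodromy is the full symmetric group on these three points, and it fixes the other seven. The remaining two axis points behave in the same way.

A loop around $\gamma=0$ in the plane $a=0$ fixes the axis points and permutes the three pairs cyclically. Hence the monodromy contains the transposition of every axis point with every non-axis point. It is therefore $S_{10}$.

**The full pattern.** At these points, the Hessian of (11) in the remaining variables is diagonal and decoupled from the first four variables. Its entries have the form

$$1+\sum_{j\in J}\rho_j^2\qquad\text{or}\qquad1+\sum_{i\in I}l_i^2,\qquad I,J\subset\{1,2\}.$$

They are positive on the optimal branch. By transitivity, they vanish identically on no branch. After slightly moving the real base point and the loops, all ten points are therefore nondegenerate for the full problem.

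They extend to algebraic germs in all of $b$. On the optimal branch the residual keeps one singular value equal to $1$ and the others below $1$, so this branch remains the unique optimum. These germs form an obstruction, and Lemma 4 completes the proof. ∎
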